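# Efficient estimation of the radius of a sphere observed with unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with an unknown density on an unknown sphere of $\mathbb R^d$, $d\ge2$, is observed with additive noise. Nothing is known about the noise except that its coordinates are independent. Capitao-Miniconi and Gassiat estimated the radius at rate $n^{-1/2+\delta}$ when the noise has finite variance. For every signal density and every such noise, we prove that the local minimax quadratic risk is $(\sigma^2+o(1))/n$, where $\sigma^2<\infty$ is the upper semicontinuous envelope of the semiparametric Cramér–Rao bound. A single estimator attains this constant at every point of the model. We also find the exact minimax constant for estimating the density over Sobolev classes, in every dimension.

## 1 Introduction

We observe $n$ independent copies $Y^{(1)},\dots,Y^{(n)}$ of
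$$Y=C+RU+\varepsilon .\tag{1}$$
Here $U$ has an unknown density on the unit sphere $\mathbb S^{d-1}$, and the center $C$ and the radius $R$ are unknown. The noise $\varepsilon$ is independent of $U$ and has independent coordinates with arbitrary unknown laws.

Sphere fitting has mostly been studied under Gaussian noise. Moment methods apply to general algebraic sets when the covariance is known up to a factor [12], and root-$n$ rates for known covariance are proved in [8]. For a known circle and known noise, Goldenshluger [7] obtained minimax rates for the density, with exact constants in the Gaussian case.

Gassiat, Le Corff and Lehéricy [5] showed that multivariate deconvolution is possible without knowing the noise. Building on this, Capitao-Miniconi and Gassiat [2] proved that (1) is identifiable, under a positivity condition on the density when $d>2$. Their Theorem 3 estimates $R$ at rate $n^{-1/2+\delta}$ for every $\delta>0$. It assumes that the noise has finite variance and that the density lies in a known compact subset of $L^2$. They ask whether $n^{-1/2}$ is attainable, whether positivity is needed, and at what rate the density can be estimated when $d>2$. The later work [3] treats general supports and gives geometric conditions for identifiability. Its basic estimate also loses a factor $n^\delta$.

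We answer the three questions, and we determine optimal constants as well as rates.

- Our main result, Theorem 2, identifies the local asymptotic minimax risk for the radius and gives an estimator that attains it. It needs no moment or smoothness condition, and the characteristic function of the noise may vanish. The estimator comes with confidence intervals that are valid uniformly over the model.
- When the characteristic function of the noise has no zero, the optimal constant is the value of an explicit least squares problem (Theorem 4).
- The model is identifiable for every density (Theorem 1), and the radius and center satisfy non-asymptotic root-$n$ bounds (Corollaries 1 and 2).
- In every dimension, the minimax risk for the density over a Sobolev ball of order $\beta$ and radius $L$ is equivalent to $L^2(2\log\log n/\log n)^{2\beta}$ (Theorem 3).

Several ideas come from earlier work. The Helmholtz equation for the characteristic function of the signal is used in [2]. Our identifiability proof is a coordinatewise version of the argument of [5]. Minimizing worst-case variance under a bias constraint is a classical way to build affine estimators [4], and Ignatiadis and Wager [9] do so over a confidence set. We use efficiency in the local minimax sense of Hájek and Le Cam, as extended to nonparametric models in [10]. The main new step is an information inequality that tolerates small errors in the Fourier domain (Proposition 2).

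Section 2 treats identifiability and defines the estimators. Section 3 contains the risk bounds, and Section 4 the formula for the constant. Section 5 discusses what remains open. Propositions and lemmas are proved in Section 6, and Section 7 lists the classical results that we use.

## 2 Identifiability and estimation method

### 2.1 Preliminaries

Without a centering convention, $C$ cannot be separated from the noise. We absorb it into $\varepsilon$ and write $Y=X+\varepsilon$ with $X=RU$. Subscripts denote coordinates, and $t_{-j}$ is $t$ without its $j$th coordinate.

As in [2], an upper bound $R_{\max}$ on the radius is given. Let $\overline\Theta$ be the set of $\theta=(R,F,Q)$, where $R\in[0,R_{\max}]$, $F$ is a probability on $\mathbb S^{d-1}$, and $Q=\otimes_jQ_j$ is a product probability on $\mathbb R^d$. Measures carry the weak topology. The model is
$$\Theta=\{\theta\in\overline\Theta:\ 0<R<R_{\max},\ F\ll\varsigma\},$$
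where $\varsigma$ is the uniform probability on the sphere. Neighborhoods are taken in $\Theta$.

Let $P_\theta$ be the law of $Y$. The characteristic functions of $X$, $\varepsilon$ and $Y$ are $\Psi=\Psi_{R,F}$, $q(t)=\prod_jq_j(t_j)$ and $\varphi=\varphi_\theta=\Psi q$. The symbols $R',F',X',\Psi',q',\varphi'$ refer to a second parameter $\theta'$. Since $|X|=R$,
$$(\Delta+R^2)\Psi=0,\qquad(\Delta+R^2)\,\partial_R\Psi=-2R\Psi .\tag{2}$$

Put $B_T=(-T,T)^d$. All spaces of functions of the frequency $t$ consist of Hermitian functions, that is $\psi(-t)=\overline{\psi(t)}$. They are real vector spaces, and the pairing $\int\psi_1\psi_2$ is real. The letter $K$ denotes constants that may change from line to line.

Let $\|\cdot\|_*$ be the $L^2$ norm for the standard Gaussian measure on $\mathbb R^d$, and set $D(\theta,\theta')=\|\varphi-\varphi'\|_*$. This distance metrizes weak convergence of the laws $P_\theta$. Let $\widehat\varphi_n$ be the empirical characteristic function of the first $n$ observations. We have $E\|\widehat\varphi_n-\varphi\|_*^2\le1/n$, so the bounded differences inequality gives, for every $\theta$ and $x>0$,
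$$P_\theta\big(\sqrt n\,\|\widehat\varphi_n-\varphi\|_*>1+\sqrt{2x}\big)\le e^{-x}.\tag{3}$$

### 2.2 Identifiability theorem

**Theorem 1.** *If $\theta\in\Theta$, $\theta'\in\overline\Theta$ and $P_\theta=P_{\theta'}$, then $\theta=\theta'$.*

The proof uses the following lemma.

**Lemma 1.** *Let $\theta\in\overline\Theta$ be such that $X_j$ has infinite support. For every $z\in\mathbb C$, the entire function $\Psi$ is not identically zero on $\{t_j=z\}$.*

*Proof of Theorem 1.* Let $m_j(z)=\Psi'(ze_j)/\Psi(ze_j)$, a meromorphic function. Near $0$ we have $m_j=q_j/q_j'$ and $\Psi'=\Psi\prod_jm_j$. Hence, for all small $w=(w_2,\dots,w_d)\in\mathbb R^{d-1}$,
$$\Psi'(z,w)=m_1(z)\,\Psi(z,w)\prod_{j\ge2}m_j(w_j),\qquad z\in\mathbb C .$$
By Lemma 1, for each $z$ some small $w$ has $\Psi(z,w)\neq0$. So $m_1$ has no pole.

Suppose that $X_1'$ has finite support. Then the functions $\Psi'(\cdot,w)$ lie in a finite-dimensional space, and so do the functions $\Psi(\cdot,w)$ for small $w$. The latter space also contains
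$$(-\Delta_w)^l\Psi(z,0)=E\big[e^{izX_1}(R^2-X_1^2)^l\big],\qquad l\ge0 .$$
These functions are linearly independent, a contradiction. Thus Lemma 1 applies to $\theta'$, and $m_1$ has no zero.

The same holds for each $m_j$. By Hadamard's factorization theorem and Hermitian symmetry, $m_j(z)=e^{ic_jz}$ with $c_j$ real. So $X'$ has the law of $X+c$. Then $c\cdot X$ is almost surely constant, which forces $c=0$. Hence $R=R'$ and $F=F'$. Finally $q=q'$ on the dense set $\{\Psi\ne0\}$. ∎

We also need a linearized form of identifiability. Let $\mathcal H_T\subset L^2(B_T)$ be the space of functions $h(t)=\sum_jh_j(t_j)$ with $\int_{-T}^Th_j=0$. For $(h,\rho)\in\mathcal H_T\times\mathbb R$, set
$$A_\theta(h,\rho)=(\Delta+R^2)(\Psi h)+\rho\Psi .$$
This is an element of $H^{-2}(B_T)$, the dual of the Sobolev space $H_0^2(B_T)$. The operator $A_\theta$ is norm continuous in $\theta$.

**Lemma 2.** *For all $\theta\in\Theta$ and $T>0$, there is $K$ such that $\|h\|_{L^2}+|\rho|\le K\|A_\theta(h,\rho)\|_{H^{-2}}$ on $\mathcal H_T\times\mathbb R$.*

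**Proposition 1.** *Let $\theta_0\in\Theta$. There are $\nu\in(0,1]$, $\delta_0>0$, $K$ and a neighborhood $V$ of $\theta_0$ with the following property. If $\theta\in V$, $\theta'\in\Theta$ and $\delta=D(\theta,\theta')\le\delta_0$, then*
$$|R'-R|+\|\Psi'-\Psi\|_{C^1(\overline B_\nu)}\le K\delta .\tag{4}$$
*Moreover, $q'(t)=\prod_j\tilde q_j(t_j)$ on $\mathbb R^d$, with $|\tilde q_j|\le2$ and $\|\tilde q_j-q_j\|_{L^2(-\nu,\nu)}\le K\delta$.*

The left side of (4) is bounded. So after increasing $K$, (4) holds without the restriction $\delta\le\delta_0$.

### 2.3 Estimation method

**The minimum distance estimator.** Let $\widehat\theta=(\widehat R,\widehat F,\widehat Q)$ be the first point of a fixed dense sequence in $\Theta$ that minimizes $\|\varphi_\theta-\widehat\varphi_n\|_*$ up to $1/n$. Write $\widehat\Psi=\Psi_{\widehat R,\widehat F}$.

**Corollary 1.** *Let $\mathcal K\subset\Theta$ be compact. There are $\nu>0$ and $K$ such that, for all $\theta\in\mathcal K$, $n\ge1$ and $x\ge1$, with probability at least $1-e^{-x}$,*
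$$|\widehat R-R|^2+\|\widehat\Psi-\Psi\|_{C^1(\overline B_\nu)}^2\le Kx/n .$$
*The same constants work after any translation of $Q$.*

*Proof.* We have $D(\widehat\theta,\theta)\le2\|\widehat\varphi_n-\varphi\|_*+1/n$. Apply (3) and (4), using a finite cover of $\mathcal K$. Neither side of (4) changes when $Q$ and $Q'$ are translated together. ∎

**The efficient estimator.** Set
$$n_1=\lceil n/\log n\rceil,\qquad r_n=\frac{(\log n)^2}{\sqrt n},\qquad c_n=\frac1{\sqrt n\log n}.$$
The first $n_1$ observations give the confidence set
$$\mathcal C_n=\{\theta\in\Theta:\|\varphi_\theta-\widehat\varphi_{n_1}\|_*<r_n\}.$$
By (3), $P_\theta(\theta\notin\mathcal C_n)=o(1/n)$ uniformly on $\Theta$.

Fix a sequence $\mathcal G$ that is dense in $\mathbb R+C_0(\mathbb R^d)$ for the uniform norm. Call $g\in\mathcal G$ *feasible* if
$$\|g\|_\infty\le n^{1/8}\qquad\text{and}\qquad\sup_{\theta'\in\mathcal C_n}|E_{\theta'}g(Y)-R'|\le c_n .$$
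Let $\widehat g$ be the first feasible function that minimizes $\sup_{\theta'\in\mathcal C_n}\operatorname{Var}_{\theta'}g(Y)$ among feasible functions, up to $1/n$. Let $\widetilde R$ be the point of $[0,R_{\max}]$ nearest to
$$\frac1{n-n_1}\sum_{i>n_1}\widehat g(Y^{(i)}).$$
Let $\widehat\sigma^2$ be the empirical variance of these summands. For $\alpha\in(0,1)$, let $z_\alpha$ be the standard normal quantile of order $1-\alpha/2$, and set
$$I_n=\Big[\widetilde R\pm\Big(\frac{z_\alpha\widehat\sigma}{\sqrt{n-n_1}}+2c_n\Big)\Big].$$
If $\mathcal C_n$ is empty or no function is feasible, put $\widetilde R=0$ and $I_n=[0,R_{\max}]$. The set $\mathcal C_n$ is open and $\Theta$ is separable, so all these objects are measurable.

## 3 Convergence rates and optimal constants

### 3.1 The estimator of the radius

A *path* through $\theta\in\Theta$ is a map $\tau\mapsto\theta_\tau\in\Theta$, defined near $0$, continuous at $0$ and equal to $\theta$ there, with two properties. The family $P_{\theta_\tau}$ is differentiable in quadratic mean at $0$, with a score $\ell$. The radius $R_\tau$ has a derivative $\rho$ at $0$.

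The semiparametric Cramér–Rao bound is $\sigma_{\rm CR}(\theta)^2$, where $\sigma_{\rm CR}(\theta)$ is the smallest constant such that
$$|\rho|\le\sigma_{\rm CR}(\theta)\,\|\ell\|_{L^2(P_\theta)}\quad\text{for all paths through }\theta .$$
We use the upper semicontinuous envelope
$$\sigma(\theta_0)=\inf_V\ \sup_{\theta\in V}\sigma_{\rm CR}(\theta).$$
Here and in the theorem, $V$ ranges over the neighborhoods of $\theta_0$.

**Theorem 2.** *For every $d\ge2$ and every $\theta_0\in\Theta$, we have $\sigma(\theta_0)<\infty$ and*
$$\inf_V\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\theta\in V}\,nE_\theta(T_n-R)^2\;=\;\inf_V\limsup_{n\to\infty}\ \sup_{\theta\in V}\,nE_\theta(\widetilde R-R)^2\;=\;\sigma(\theta_0)^2,$$
*where $T_n$ ranges over all estimators. Moreover,*
$$\liminf_{n\to\infty}\inf_{\theta\in\Theta}P_\theta(R\in I_n)\ge1-\alpha,$$
*and under $P_{\theta_0}$ the length of $I_n$ is at most $(2z_\alpha\sigma(\theta_0)+o_P(1))/\sqrt n$.*

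Suppose that each $Q_j$ has finite Fisher information $\mathcal I_j$ for location. The path that moves only $R$ then gives $\sigma^2\ge1/\max_j\mathcal I_j>0$. For such noise the rate $n^{-1/2}$ is exact.

The proof rests on two results about the derivative of $\theta\mapsto\varphi_\theta$. Fix $T\ge2$ and put $J=10d$. Let $\mathcal W_\theta$ be the closure in $C^J(\overline B_T)$ of the functions
$$W_a(t)=\int e^{iRt\cdot u}a(u)\,dF(u),\qquad a\text{ real and bounded},\quad\int a\,dF=0 .$$
A *direction* at $\theta$ is a vector $\xi=(\rho,W,v_1,\dots,v_d)\in\mathbb R\times\mathcal W_\theta\times L^2(-T,T)^d$. Its norm $\|\xi\|$ is the sum of the norms of its components. Set
$$\pi_j(t)=\Psi(t)\prod_{i\ne j}q_i(t_i),\qquad\Lambda_\theta\xi=q\,(\rho\,\partial_R\Psi+W)+\sum_j\pi_j\,v_j(t_j)\in L^2(B_T).$$

**Lemma 3.** *Let $\theta_0\in\Theta$, $T\ge2$ and $0<a<1$. There are a neighborhood $V$ of $\theta_0$, $\delta_0>0$ and $K$ with the following property. If $\theta\in V$, $\theta'\in\Theta$ and $\delta=D(\theta,\theta')\le\delta_0$, then some direction $\xi$ at $\theta$ satisfies*
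$$\rho=R'-R,\qquad\|\xi\|\le K\delta^a,\qquad\|\varphi'-\varphi-\Lambda_\theta\xi\|_{L^2(B_T)}\le K\delta^{2a}.$$

For real $s\in L^2(P_\theta)$, write $\mathcal F_\theta s(t)=E_\theta[s(Y)e^{it\cdot Y}]$. The next result extends the Cramér–Rao inequality to directions that are only approximately represented by a score.

**Proposition 2.** *Let $\theta_0\in\Theta$ and $\sigma_1>\sigma(\theta_0)$. There are $T\ge2$, a neighborhood $V$ of $\theta_0$, $\lambda_0$ and $K$ such that, for all $\theta\in V$, all $\lambda\ge\lambda_0$, all directions $\xi$ at $\theta$ and all $s\in L^2(P_\theta)$,*
$$|\rho|\le\sigma_1\|s\|_{L^2(P_\theta)}+K\lambda^{2d}\,\|\Lambda_\theta\xi-\mathcal F_\theta s\|_{L^2(B_T)}+\frac K\lambda\|\xi\| .\tag{5}$$

*Proof of Theorem 2.* **Finiteness.** Along a path through $\theta$,
$$D(\theta_\tau,\theta)\le\|P_{\theta_\tau}-P_\theta\|_{L^1}\le|\tau|\,(\|\ell\|+o(1)).$$
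So (4) gives $\sigma_{\rm CR}\le K$ near $\theta_0$.

**Lower bound.** Let $V$ be open, and take a path through some $\theta\in V$ with $\rho\ne0$. Then $\ell\neq0$, and the path stays in $V$ for small $\tau$. By (IV) in Section 7, the lower limit of the normalized minimax risk over $V$ is at least $\rho^2/\|\ell\|^2$. Taking the supremum over paths and over $\theta\in V$ gives at least $\sigma(\theta_0)^2$.

**Upper bound.** Fix $\sigma_1>\sigma(\theta_0)$, and take $T$ and $V$ from Proposition 2. Shrink $V$ so that Lemma 3 applies with $a=1-1/(40d)$. Put $\lambda=n^{1/(20d)}$. All estimates below are uniform in $\theta\in V$, for large $n$.

Give the space of triples $(s,e,\xi)$, where $e\in L^2(B_T)$, the norm
$$\sigma_1\|s\|+K\lambda^{2d}\|e\|+K\|\xi\|/\lambda .$$
By (5), the functional $\rho$ has norm at most $1$ on the subspace $\{e=\Lambda_\theta\xi-\mathcal F_\theta s\}$. By the Hahn–Banach theorem, it extends to a functional $E_\theta[gs]+\int\gamma e+\mathcal L(\xi)$ with
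$$\|g\|_{L^2(P_\theta)}\le\sigma_1,\qquad\|\gamma\|_{L^2(B_T)}\le Kn^{1/10},\qquad\|\mathcal L\|\le K/\lambda .$$
Taking $\xi=0$ shows that $g(y)=\int_{B_T}\gamma(t)e^{it\cdot y}dt$ for $P_\theta$-almost every $y$. We use this version of $g$, which lies in $C_0(\mathbb R^d)$. Taking $s=0$ shows that
$$\Big|\int\gamma\,\Lambda_\theta\xi-\rho\Big|\le K\|\xi\|/\lambda\quad\text{for all }\xi .$$

Let $G=R+g-E_\theta g$, so that $\|G\|_\infty\le Kn^{1/10}$. Let $D(\theta,\theta')\le2r_n$. Lemma 3 gives
$$|E_{\theta'}G-R'|=\Big|\int\gamma\,(\varphi'-\varphi)-(R'-R)\Big|\le K\big(r_n^a/\lambda+n^{1/10}r_n^{2a}\big)=o(c_n),$$
because $r_n^a=n^{-1/2+1/(80d)+o(1)}$. Next, $g^2$ is the Fourier transform of $\gamma*\gamma$, which is supported in $\overline B_{2T}$ and has $L^2$ norm at most $Kn^{1/5}$. Therefore
$$\operatorname{Var}_{\theta'}G\le E_{\theta'}g^2\le\sigma_1^2+Kn^{1/5}r_n=\sigma_1^2+o(1).$$

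On the event $\{\theta\in\mathcal C_n\}$, every $\theta'\in\mathcal C_n$ satisfies $D(\theta,\theta')\le2r_n$. An element of $\mathcal G$ close enough to $G$ is then feasible. Hence, on this event, $|E_\theta\widehat g-R|\le c_n$ and $\operatorname{Var}_\theta\widehat g\le\sigma_1^2+o(1)$, where moments of $\widehat g$ are taken conditionally on the first subsample. It follows that
$$nE_\theta(\widetilde R-R)^2\le\frac n{n-n_1}\big(\sigma_1^2+o(1)\big)+nc_n^2+nR_{\max}^2P_\theta(\theta\notin\mathcal C_n)=\sigma_1^2+o(1).$$
Letting $\sigma_1$ decrease to $\sigma(\theta_0)$ proves both equalities.

**The interval.** Let $\theta\in\Theta$ and condition on the first subsample. We may assume that $\theta\in\mathcal C_n$ and that $\widehat g$ exists, so the bias is at most $c_n$. Put $s_n^2=\operatorname{Var}_\theta\widehat g$.

If $s_n\ge n^{-1/4}$, then $\|\widehat g\|_\infty/(s_n\sqrt n)\le n^{-1/8}$. The standardized mean is then asymptotically normal by the Berry–Esseen theorem, and $\widehat\sigma/s_n\to1$ in probability by Chebyshev's inequality. If $s_n<n^{-1/4}$, Chebyshev's inequality shows that the mean is within $c_n$ of its expectation with probability tending to one. These statements are uniform in $\theta$, which proves coverage.

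Finally, $\widehat\sigma^2=s_n^2+o_P(1)$. The variance bound above then gives the claim on the length. ∎

### 3.2 The estimators of the density and of the center

Let $\Pi_l$ be the projection on spherical harmonics of degree $l$. It acts on $L^2(\varsigma)$ and on finite measures. Let $S_\beta(L)$ be the set of probability densities $f$, with respect to $\varsigma$, such that $\sum_ll^{2\beta}\|\Pi_lf\|_2^2\le L^2$.

Fix $0<R_1\le R_2<R_{\max}$ and $E_0>0$. Let $\mathcal P$ be the set of parameters such that $R\in[R_1,R_2]$, $F$ has a density $f\in S_\beta(L)$, and $E|\varepsilon-E\varepsilon|^2\le E_0$. Up to translations of $Q$, this is a compact subset of $\Theta$. Define
$$\widehat f=\sum_{l\le N}\Pi_l\widehat F,\qquad N=\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor .$$
This estimator does not use $\beta$, $L$ or $E_0$.

**Theorem 3.** *Let $d\ge2$, $\beta>(d-2)/4$ and $L>0$. As $n\to\infty$,*
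$$\inf_{T_n}\sup_{\theta\in\mathcal P}E_\theta\|T_n-f\|_2^2\ \sim\ \sup_{\theta\in\mathcal P}E_\theta\|\widehat f-f\|_2^2\ \sim\ L^2\Big(\frac{2\log\log n}{\log n}\Big)^{2\beta}.$$
*The lower bound already holds with a known radius and one known noise law.*

For $d=2$, Theorem 4 of [2] gives upper bounds whose constants approach $2^{2\beta}L^2$, which is $2^{2\beta}$ times the Gaussian constant of [7]. Theorem 3 shows that this factor is unavoidable over the noise class.

*Proof.* **Upper bound.** Take $\nu$ from Corollary 1 and put $r=\min(1,\nu R_1)$. The function $\Psi_{1,\widehat F}$ is $1$-Lipschitz. So for $|t|=r$,
$$|\Psi_{1,\widehat F}(t)-\Psi_{1,F}(t)|\le|\widehat R-R|/R_1+|\widehat\Psi(t/R)-\Psi(t/R)| .$$
Corollary 1, Parseval's identity on the sphere $\{|t|=r\}$, and (III) in Section 7 give
$$E\sum_lj_l(r)^2\|\Pi_l(\widehat F-F)\|_2^2\le K/n .$$
By the lower bound on $j_l$ in (III),
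$$E\sum_{l\le N}\|\Pi_l(\widehat F-F)\|_2^2\le n^{-1}e^{2N\log N+KN}\le e^{-2N\log\log\log n+KN}=o(N^{-2\beta}).$$
The degrees $l>N$ contribute at most $L^2N^{-2\beta}$.

**Lower bound.** Take $R=R_1$. Let the noise have the density $k^{\otimes d}$ of Lemma 5 below, with $\eta$ small enough for the variance constraint. Fix $c>0$, and now put $N=\lceil(1+c)\log n/(2\log\log n)\rceil$.

Let $Z_N$ be the harmonic $\operatorname{Re}(u_1+iu_2)^N$, normalized in $L^2(\varsigma)$. Since
$$\int|u_1+iu_2|^{2N}d\varsigma=\frac{N!\,\Gamma(d/2)}{\Gamma(N+d/2)},$$
we have $\|Z_N\|_\infty\le KN^{(d-2)/4}$. So $f_\pm=1\pm LN^{-\beta}Z_N$ belong to $S_\beta(L)$ for large $n$.

The corresponding densities $p_\pm$ of $Y$ are at least $k^{\otimes d}/K$. The function $Z_N$ is orthogonal to polynomials of degree less than $N$. By Taylor's formula, $t\mapsto\int e^{iRt\cdot u}Z_N\,d\varsigma$ therefore has $C^J(\overline B_T)$ norm at most $K^N/(N-J)!$. Lemma 5 then gives
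$$|p_+/p_--1|\le e^{-N\log N+KN}.$$
Thus $n\chi^2(p_+,p_-)\le n^{-c+o(1)}$, and the total variation distance between the two laws of the sample tends to $0$. By the two-point method, the minimax risk is at least
$$(1-o(1))\,\|f_+-f_-\|_2^2/4=(1-o(1))L^2N^{-2\beta}.$$
Let $c\downarrow0$. ∎

If the noise in (1) is centered, then $C$ is the mean of $Q$. Following [2], set $\widehat C=\frac1n\sum_iY^{(i)}-\widehat R\int u\,d\widehat F(u)$.

**Corollary 2.** *For every $d\ge2$ and every $\theta\in\Theta$ whose noise has finite variance, $E_\theta|\widehat C-C|^2=O(1/n)$.*

*Proof.* We have $C=EY-EX$ and $EX=-i\nabla\Psi(0)$. Apply Corollary 1. ∎

## 4 When the characteristic function of the noise has no zero

In this case, which includes Gaussian, Laplace and Cauchy noise, $\sigma(\theta)$ can be computed from $\theta$ alone. Call $\zeta\in\bigcup_TH_0^2(B_T)$ *admissible* at $\theta$ if
$$2R\int\zeta\Psi=-1,\qquad\int\Psi\,(\Delta+R^2)\zeta\;dt_{-j}=0\quad\text{for all }j\text{ and almost all }t_j .$$
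Set
$$g_\zeta(y)=\int\frac{(\Delta+R^2)\zeta(t)}{q(t)}\,e^{it\cdot y}\,dt .$$

**Theorem 4.** *Let $\theta_0\in\Theta$ be such that $q$ has no real zero. Then*
$$\sigma(\theta_0)^2=\inf\{E_{\theta_0}\,g_\zeta(Y)^2:\ \zeta\text{ admissible at }\theta_0\}.$$

*Proof.* Call the infimum $v$. On a given box, admissibility at $\theta$ means $A_\theta^*\zeta=(0,-1/(2R))$. By Lemma 2, $A_\theta^*$ is onto. So admissible functions exist on every box, and together they form an affine space.

Let $\zeta\in H_0^2(B_T)$ be admissible at $\theta_0$, with $T\ge2$. By surjectivity and norm continuity of $A_\theta^*$, there are $\zeta_\theta$ admissible at $\theta$ with $\zeta_\theta\to\zeta$ as $\theta\to\theta_0$. The associated functions $g_\theta$ converge uniformly to $g_\zeta$. By (2) and admissibility, every direction at $\theta$ satisfies
$$\int q^{-1}\,(\Delta+R^2)\zeta_\theta\;\Lambda_\theta\xi=\rho .$$
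Along a path through $\theta$, Lemma 3 with $a=3/4$ thus gives $E_{\theta_\tau}g_\theta-E_\theta g_\theta=R_\tau-R+o(\tau)$. As $g_\theta$ is bounded, $E_\theta[g_\theta\ell]=\rho$. Hence $\sigma_{\rm CR}(\theta)^2\le E_\theta g_\theta^2$. Letting $\theta\to\theta_0$ and then optimizing over $\zeta$ gives $\sigma(\theta_0)^2\le v$.

For the converse, work at $\theta_0$ and assume $v>0$. Let $g^*$ be the element of least norm in the $L^2(P_{\theta_0})$ closure of $\{g_\zeta:\zeta\text{ admissible}\}$. Put $s=g^*/v$ and $S=\mathcal F_{\theta_0}s/q$. Then $\|s\|=v^{-1/2}$, and for every admissible $\zeta$,
$$\int S\,(\Delta+R^2)\zeta=E[sg_\zeta]=1 .$$
On any box, the distribution $(\Delta+R^2)S$ therefore annihilates $\ker A_{\theta_0}^*$. The range of $A_{\theta_0}$ is closed, so this distribution equals $A_{\theta_0}(h,\rho)$ for some $(h,\rho)$. Testing against an admissible $\zeta$ gives $\rho=-2R$. By (2), the function
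$$W=S-\Psi h-\partial_R\Psi$$
solves $(\Delta+R^2)W=0$ on that box. After adding a constant to $h_1$, we may assume $W(0)=0$.

Take $\sigma_1>\sigma(\theta_0)$ and $T$ from Proposition 2. Use a box that contains a centered open ball containing $\overline B_T$. By Lemma 4 below, $W\in\mathcal W_{\theta_0}$. The direction $\xi=(1,W,q_1h_1,\dots,q_dh_d)$ satisfies $\Lambda_{\theta_0}\xi=\mathcal F_{\theta_0}s$. Letting $\lambda\to\infty$ in (5) gives $1\le\sigma_1v^{-1/2}$. Hence $v\le\sigma(\theta_0)^2$. ∎

## 5 Discussion

The local minimax risk in Theorem 2 is upper semicontinuous in $\theta_0$ by its definition, which is why the envelope of $\sigma_{\rm CR}$ appears. We have not determined at which points $\sigma$ and $\sigma_{\rm CR}$ coincide.

Both estimators are defined by infinite-dimensional optimization, and we make no claim about their computational cost. The constants in Proposition 1 come from compactness and are not explicit in $d$.

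Theorem 3 concerns the least favorable noise in the class. We do not address whether one estimator of the density can match the known-noise risk for each noise law separately.

## 6 Proofs

### 6.1 Proof of Lemma 1

Suppose that $\Psi$ vanishes on $\{t_j=z\}$. By uniqueness of Fourier transforms, $E[e^{izX_j}\mid X_{-j}]=0$ almost surely. Given $X_{-j}$, we have $X_j=\pm a$ with $a=(R^2-|X_{-j}|^2)^{1/2}$. A convex combination of $e^{iza}$ and $e^{-iza}$ can vanish only if $\cos(2a\operatorname{Re}z)=-1$. This equation has finitely many solutions $a\in[0,R]$. So $X_j$ has finite support, a contradiction. ∎

We record a consequence. Let $\theta_0\in\Theta$ and $\nu,T>0$. For real $t_j$, the function $t_{-j}\mapsto\Psi(t)$ is analytic and not identically zero, and the $q_i$ do not vanish near $0$. By continuity and compactness, there is $K$ such that
$$\int_{(-\nu,\nu)^{d-1}}|\pi_j(t)|^2\,dt_{-j}\ge1/K\qquad\text{for }|t_j|\le T\text{ and }\theta\text{ near }\theta_0 .\tag{6}$$

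### 6.2 Proof of Lemma 2

Steps 1 to 3 prove that $A_\theta$ is injective, and Step 4 deduces the inequality.

Assume $A_\theta(h,\rho)=0$. By (I) in Section 7, $\Psi h$ is real analytic on $B_T$. So each $h_j$ is analytic near $0$. It suffices to prove that $\rho=0$ and that $h$ is constant near $0$. Indeed, $\Psi h$ is then a multiple of $\Psi$ on all of $B_T$, and $h=0$ because $h$ has mean zero.

Put $M(z)=Ee^{z\cdot X}$ and $H(z)=h(-iz)$, and write $\alpha_j(z_j)=\partial_jH(z)$. These functions are real for real $z$. Near $0$ the equation reads
$$(\Delta-R^2)(MH)=\rho M,\qquad\text{that is,}\qquad\sum_j\big(\alpha_j'M+2\alpha_j\partial_jM\big)=\rho M .\tag{7}$$

**Step 1: each $\alpha_j$ is entire.** Take $\alpha=\alpha_1$, and write the variables as $(z,w)$ with $z\in\mathbb C$ and $w\in\mathbb R^{d-1}$ small. Equation (7) becomes
$$\alpha'(z)M(z,w)+2\alpha(z)\,\partial_zM(z,w)=N(z,w),\tag{8}$$
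where
$$N(z,w)=E\Big[\Big(\rho-\sum_{j\ge2}\big(\alpha_j'(w_j)+2\alpha_j(w_j)X_j\big)\Big)e^{zX_1+w\cdot X_{-1}}\Big]$$
is entire in $z$. Thus $\partial_z(M^2\alpha)=MN$. So $\alpha=G_w/M(\cdot,w)^2$, where $G_w$ is an entire primitive of $MN$. By Lemma 1, for each $z$ we can choose $w$ with $M(z,w)\ne0$. Hence $\alpha$ extends to an entire function, and (8) holds for all $z$.

Both $|G_0(z)|$ and $|M(z,0)|^2$ are at most $K(1+|z|)e^{2R|\operatorname{Re}z|}$. Divide both functions by $(1\pm z)e^{\pm2Rz}$. This shows that $\alpha$ is a quotient of bounded holomorphic functions in each half-plane $\pm\operatorname{Re}z>0$.

**Step 2: $|\alpha(z)|\le K(1+|z|)^3$ for real $z$.** By the symmetry $X_1\mapsto-X_1$, it suffices to treat $z\ge0$. Let $E_z$ denote expectation under the law of $X$ tilted by $e^{zX_1}$.

Evaluate (8) at $w=0$. Also apply $R^2-\Delta_w$ to (8) at $w=0$; on the left side this inserts a factor $X_1^2$. After division by $M(z,0)$, we get
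$$|\alpha'+2\alpha E_zX_1|\le K,\qquad|\alpha'E_zX_1^2+2\alpha E_zX_1^3|\le K .$$
Put $a=|\alpha|$ and $y(z)=-E_zX_1$, so that $y'=-\operatorname{Var}_zX_1$. Eliminating $\alpha'$ between the two inequalities gives the second bound below. With a constant $K$ that is fixed for the rest of this step,
$$|a'-2ya|\le K\ \text{ a.e.},\qquad a\,|\operatorname{Cov}_z(X_1,X_1^2)|\le K .\tag{9}$$

If $P(X_1>0)>0$, then $y<0$ for large $z$. There $a'\le K$, and the claim follows.

Suppose now that $X_1\le0$ almost surely, so that $0<y\le R$. Then
$$|\operatorname{Cov}_z(X_1,X_1^2)|=E_z\big[(|X_1|-y)^2(|X_1|+y)\big]\ge y\operatorname{Var}_zX_1 .$$
With (9), this gives
$$-(y^2)'=2y\operatorname{Var}_zX_1\le2K/a .\tag{10}$$

We claim that $ay^3\le K_1:=\max(8K,2KR^2)$. Suppose that this fails at some $z_0$, where $a$ and $y$ take the values $a_0$ and $y_0$. Then $a_0y_0>2K$. Consider the maximal interval starting at $z_0$ on which $y>y_0/2$. There $a'\ge y_0a-K$, so
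$$a(z)\ge\tfrac12a_0\,e^{y_0(z-z_0)} .$$
By (10), on this interval, $y_0^2-y^2\le4K/(a_0y_0)<y_0^2/2$. So the interval is $[z_0,\infty)$, and (10) shows that $\operatorname{Var}_zX_1=O(e^{-y_0z})$.

This is impossible. Let $b$ be the maximum of the support of $X_1$, and let $\mu_1$ be its law. For any $\eta>0$,
$$\operatorname{Var}_zX_1\ge\frac12e^{-2\eta z}\iint_{[b-\eta,b]^2}(x_1-x_2)^2\,d\mu_1(x_1)\,d\mu_1(x_2).$$
The integral is positive because $\mu_1$ has no atom. Taking $2\eta<y_0$ gives a contradiction, and the claim follows.

Now (9) yields $a'\le2K_1^{1/3}a^{2/3}+K$. So $(1+a)^{1/3}$ grows at most linearly, as required.

**Step 3: $H$ is constant.** By Steps 1 and 2 and Krein's theorem (II), each $\alpha_j$ has exponential type zero and is a polynomial. So $H$ is a polynomial. Suppose that it has degree $l\ge1$, with leading homogeneous part $H_l$. For $|x|=R$,
$$(\Delta-R^2)(e^{z\cdot x}H)=e^{z\cdot x}(\Delta+2x\cdot\nabla)H .$$
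Iterating $l$ times gives
$$(\Delta-R^2)^l(MH)=2^l\,l!\,E\big[e^{z\cdot X}H_l(X)\big].$$
By (7), the left side is $\rho M$ if $l=1$, and $0$ if $l\ge2$. So $2H_1(X)=\rho$ or $H_l(X)=0$ almost surely. Each equation defines a null subset of the sphere, which contradicts $F\ll\varsigma$. Hence $H$ is constant, and (7) gives $\rho=0$.

**Step 4: the inequality.** If it fails, there are $(h^m,\rho_m)$ of norm one with $A_\theta(h^m,\rho_m)\to0$. By injectivity, $h^m\to0$ weakly and $\rho_m\to0$. We show that $\|h_1^m\|\to0$. The same argument applies to every coordinate and gives a contradiction.

Take a nonzero, even, nonnegative $\chi_0\in C_c^\infty((-T,T)^{d-1})$, and set
$$\chi(t)=\frac{\chi_0(t_{-1})\overline{\Psi(t)}}{\int\chi_0(w)|\Psi(t_1,w)|^2dw}.$$
By Lemma 1, $\chi$ is smooth. Also $\int\chi\Psi\,dt_{-1}=1$.

Define $a_m\in H_0^2(-T,T)$ by requiring $a_m''$ to be $\overline{h_1^m}$ minus its orthogonal projection on affine functions. This projection tends to $0$. Also $a_m''\to0$ weakly, so $a_m$ and $a_m'$ tend to $0$ uniformly. The functions $a_m(t_1)\chi(t)$ are bounded in $H_0^2(B_T)$. Testing $A_\theta(h^m,\rho_m)$ against them gives
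$$o(1)=\int a_m''\,\chi\Psi\,h^m=\|h_1^m\|^2+o(1)+\sum_{j\ge2}\int\chi\Psi\;a_m''(t_1)\,h_j^m(t_j)\,dt .$$
The last terms tend to $0$, because an integral operator with a bounded kernel is compact on $L^2(-T,T)$. ∎

### 6.3 Proof of Proposition 1

Suppose that $D(\theta_m,\theta_0)\to0$. The signals are uniformly bounded, so the noise laws are tight. By Theorem 1, every limit point of $(\theta_m)$ in $\overline\Theta$ equals $\theta_0$. Thus, by shrinking $V$ and $\delta_0$, we can make both $\theta$ and $\theta'$ as close to $\theta_0$ as we wish. The notation $o(1)$ refers to this limit.

Choose $\nu\le1$ such that the noise characteristic function at $\theta_0$ has no zero on $\overline B_T$, where $T=2\nu$. On $(-T,T)$, write $q_j'/q_j=c_j(1+h_j)$, with $c_j$ real and $\int h_j=0$. Then $c_j=1+o(1)$ and $\|h_j\|_\infty=o(1)$. Put $c=\prod_jc_j$ and $h=\sum_jh_j$. The $h_j$ are orthogonal in $L^2(B_T)$, so $\prod_j(1+h_j)=1+h+o(\|h\|)$ in that space. The function
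$$e=\frac{\varphi'-\varphi}q=c\,\Psi'\prod_j(1+h_j)-\Psi$$
satisfies $\|e\|_{L^2(B_T)}\le K\delta$. Put $\rho=R^2-R'^2$. By (2),
$$c^{-1}(\Delta+R^2)e=A_{\theta_0}(h,\rho)+o(\|h\|+|\rho|)\quad\text{in }H^{-2}(B_T).$$
Lemma 2 gives $\|h\|+|\rho|\le K\delta$, and hence $|R-R'|\le K\delta$.

It follows that $w=c\Psi'-\Psi$ has $L^2(B_T)$ norm at most $K\delta$. Moreover $(\Delta+R^2)w=c\rho\Psi'$ is bounded by $K\delta$. By (I), $\|w\|_{C^1(\overline B_\nu)}\le K\delta$. Since $w(0)=c-1$, we get $|c-1|\le K\delta$, and (4) follows. For the last assertion, take $\tilde q_1=c\,q_1'/c_1$ and $\tilde q_j=q_j'/c_j$ for $j\ge2$. ∎

### 6.4 Two auxiliary lemmas

**Lemma 4.** *Let $\theta\in\Theta$. Let $W$ be a Hermitian solution of $(\Delta+R^2)W=0$ on a centered open ball containing $\overline B_T$, with $W(0)=0$. Then $W\in\mathcal W_\theta$.*

*Proof.* Put $e_u(t)=e^{iRt\cdot u}$. Let $\mathcal E$ be the closure in $C^J(\overline B_T)$ of the functions $\int e_u\,a(u)\,dF(u)$, with $a$ real and bounded. Let $\mathcal L$ be a continuous linear functional that vanishes on $\mathcal E$. The real analytic function $u\mapsto\mathcal L(e_u)$ vanishes $F$-almost everywhere. Since $F\ll\varsigma$, it vanishes on the whole sphere.

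By the Hahn–Banach theorem, $\mathcal E$ contains every $e_u$, and hence every integral of $e_u$ against a real density. By (III), $W\in\mathcal E$. Since $W(0)=0$, the approximating functions $a$ satisfy $\int a\,dF\to0$, so they may be centered. ∎

**Lemma 5.** *Let $\eta>0$ and $T=2+4/\eta$. There is an even probability density $k$ on $\mathbb R$, with variance a fixed multiple of $\eta^2$, whose characteristic function $\kappa$ is supported in $[-T+2,T-2]$. With constants depending on $\eta$ and $d$,*
$$k\le k(0),\qquad k(x)\asymp(1+|x|)^{-4},\qquad|k'|\le Kk .$$
*Moreover, let $m\in\{1,d\}$ and let $\psi\in C^J([-T,T]^m)$ be Hermitian. There is a real function $\varpi$, depending linearly on $\psi$, whose Fourier transform equals $\psi$ on $[-T+1,T-1]^m$, and such that*
$$|\varpi(x)|\le K\|\psi\|_{C^J}(1+|x|)^{-J},\qquad|\varpi*k^{\otimes m}|\le K\|\psi\|_{C^J}\,k^{\otimes m}.$$

*Proof.* Convolve $(\sin x/x)^4$ with $(1+x^2)^{-2}$, normalize, and rescale by $\eta$. The result is of order $(1+|x|)^{-4}$. Its Fourier transform is nonnegative and supported in $[-4/\eta,4/\eta]$. In particular $k\le k(0)$.

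Let $\varpi$ be the inverse Fourier transform of $\psi$ times a fixed smooth even cutoff. Integration by parts gives its decay. The bound on the convolution follows from
$$k^{\otimes m}(y-x)\le K(1+|x|)^{4m}\,k^{\otimes m}(y).\tag{11}$$
Taking $m=1$ and $\psi(t)=-it$ gives $|k'|\le Kk$. ∎

### 6.5 Proof of Lemma 3

Put $\rho=R'-R$ and $W=\Psi_{R,F'}-\Psi_{R,F}$. By Lemma 4, $W\in\mathcal W_\theta$. By Proposition 1, $|\rho|\le K\delta$, and $|W|\le K\delta$ on $B_\nu$.

We first extend this bound to $B_T$. On the complex polydisc of radius $T+1$, the function $W$ differs from its Taylor polynomial of degree $N$ by at most $K^N/N!$. By Bernstein's inequality, applied in each variable, the supremum of this polynomial on the polydisc is at most $K^N$ times its supremum on $B_\nu$. So for some $K_2>1$,
$$|W|\le K_2^N(\delta+1/N!)\quad\text{on the polydisc, for all }N\ge1 .$$
Take $N=\lfloor(1-a)\log(1/\delta)/\log K_2\rfloor$. For small $\delta$ we have $1/N!\le\delta$. Cauchy's estimates then give $\|W\|_{C^J(\overline B_T)}\le K\delta^a$.

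Since $\partial_R\Psi_{R,F'}=\partial_R\Psi+t\cdot\nabla W/R$, Taylor's formula in $R$ gives
$$\Psi'=\Psi+W+\rho\,\partial_R\Psi+O(\delta^{2a})\quad\text{uniformly on }B_T .\tag{12}$$

Now put $v_j=\tilde q_j-q_j$, with $\tilde q_j$ from Proposition 1. In $L^2((-T,T)\times(-\nu,\nu)^{d-1})$, that proposition and (12) give
$$\varphi'-\varphi=\pi_1v_1+O(\delta^a).$$
By (6), $\|v_1\|_{L^2(-T,T)}\le K\delta^a$. The same holds for every $v_j$.

Finally, expand $\varphi'=\Psi'\prod_j(q_j+v_j)$ using (12). The first-order terms add up to $\Lambda_\theta\xi$, where $\xi=(\rho,W,v_1,\dots,v_d)$. All higher-order terms are $O(\delta^{2a})$ in $L^2(B_T)$, because (12) is uniform and the $v_j$ depend on distinct variables. ∎

### 6.6 Proof of Proposition 2

We build a nearby parameter at which the direction $\xi$ gives a true score of norm close to at most $\|s\|$, and we apply the Cramér–Rao inequality there. Adding independent noise removes the frequencies outside $B_T$. Damping the tails then turns a small error in $L^2(dy)$ into a small error in Fisher norm.

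**Step 0: the nearby parameter.** Fix $\sigma_0\in(\sigma(\theta_0),\sigma_1)$ and a neighborhood $V_0$ of $\theta_0$ on which $\sigma_{\rm CR}\le\sigma_0$. With $k$ from Lemma 5, set
$$p_j=k*Q_j,\qquad p=\otimes_jp_j,\qquad\omega(x)=\prod_j\frac{k(x_j/\lambda)}{k(0)}\le1,\qquad Z=\int\omega p .$$
The density $\omega p/Z$ is a product, so $\theta^\lambda=(R,F,\omega p/Z)$ belongs to $\Theta$.

Passing from $Q$ to $p$ moves the noise law by $O(\eta)$ in the bounded Lipschitz distance. Passing from $p$ to $\omega p/Z$ moves it by at most $2(1-Z)$ in $L^1$. For fixed $\eta$, the number $1-Z$ is as small as we wish for all $\theta$ close to $\theta_0$ and all large $\lambda$. Indeed, the corresponding densities $p$ give nearly full mass to a fixed ball, on which $\omega\to1$ uniformly. So we can fix $\eta$, hence $T$, and then $V$ and $\lambda_0\ge T$, such that (6) holds on $V$ with $\nu=1$ and
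$$\theta^\lambda\in V_0,\qquad Z\ge\sigma_0/\sigma_1\qquad\text{for all }\theta\in V,\ \lambda\ge\lambda_0 .$$
The Fourier transforms of $p$ and $\omega p$ are supported in $\overline B_{T-1}$.

Let $\mu$ be the law of $X$, and put $\bar p=\mu*p$. This is the density of $\bar Y=X+\bar\varepsilon$, where $\bar\varepsilon$ is $\varepsilon$ plus an independent vector with density $k^{\otimes d}$. We may assume that a fixed ball has $P_\theta$-probability at least $1/2$ for all $\theta\in V$. Then (11) gives $\bar p\ge k^{\otimes d}/K$, and so
$$\omega\le K\lambda^{4d}\,\bar p .\tag{13}$$

Both sides of (5) are continuous in $W$, so we may assume $W=W_a$. No constant below depends on $a$. Write $e=\Lambda_\theta\xi-\mathcal F_\theta s$.

**Step 1: scores for the noise coordinates.** In this step, integrals in $t_{-1}$ are over $(-1,1)^{d-1}$. Let $\chi=\overline{\pi_1}/\int|\pi_1|^2dt_{-1}$. By (6), $\chi$ and its first $J$ derivatives in $t_1$ are bounded by $K$.

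Every term of $\Lambda_\theta\xi$ other than $\pi_1v_1$ is $q_1(t_1)$ times a function of class $C^J$ in $t_1$. Hence
$$\int\chi\,\Lambda_\theta\xi\,dt_{-1}=v_1+q_1\psi_0,\qquad\|\psi_0\|_{C^J}\le K\|\xi\| .$$
On the other hand,
$$\int\chi\,\mathcal F_\theta s\,dt_{-1}=E\big[e^{it_1\varepsilon_1}s(Y)\psi_1(t_1)\big],\qquad\psi_1(t_1)=e^{it_1X_1}\int\chi\,e^{it_{-1}\cdot Y_{-1}}dt_{-1}.$$
The random function $\psi_1$ is Hermitian and satisfies $\|\psi_1\|_{C^J}\le K$. Set
$$\tilde v_1(t_1)=E\big[e^{it_1\varepsilon_1}\big(s(Y)\psi_1(t_1)-\psi_0(t_1)\big)\big].$$
Then $v_1-\tilde v_1=\int\chi e\,dt_{-1}$, so $\|v_1-\tilde v_1\|\le K\|e\|$.

By Lemma 5, $\kappa\,(s(Y)\psi_1-\psi_0)$ is the Fourier transform of a random real function $m$ with $|m|\le K(|s(Y)|+\|\xi\|)\,k$. Thus $\kappa\tilde v_1$ is the Fourier transform of $b_1p_1$, where
$$b_1(x)=\frac{E\,m(x-\varepsilon_1)}{p_1(x)} .$$
Since $p_1(x)=Ek(x-\varepsilon_1)$, the Cauchy–Schwarz inequality gives
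$$b_1(x)^2p_1(x)\le K\,E\big[(|s(Y)|+\|\xi\|)^2k(x-\varepsilon_1)\big].$$
Do the same for every coordinate, and put $b(x)=\sum_jb_j(x_j)$. Integrating the last inequality gives
$$\|b\|_{L^2(p)}\le K(\|s\|+\|\xi\|).\tag{14}$$

**Step 2: comparison with $s$.** Let $\varpi$ be the function that Lemma 5 associates with $\psi=\rho\,\partial_R\Psi+W$. Define
$$\ell=\frac{\varpi*p+\mu*(bp)}{\bar p},\qquad\bar s(y)=E[s(Y)\mid\bar Y=y].$$
The Fourier transform of $\ell\bar p$ is $\kappa^{\otimes d}\Lambda_\theta(\rho,W,\tilde v_1,\dots,\tilde v_d)$, and that of $\bar s\bar p$ is $\kappa^{\otimes d}\mathcal F_\theta s$. By Plancherel's identity, $\int(\ell-\bar s)^2\bar p^{\,2}\le K\|e\|^2$. By Jensen's inequality, $\int\bar s^2\bar p\le\|s\|^2$. Using (13) and $\omega\le1$, we obtain
$$\Big(\int\ell^2\,\omega\bar p\Big)^{1/2}\le\|s\|+K\lambda^{2d}\|e\| .\tag{15}$$

**Step 3: the Cramér–Rao inequality at $\theta^\lambda$.** Set
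$$\ell_\lambda=\frac{\varpi*(\omega p)+\mu*(b\,\omega p)}{\mu*(\omega p)} .$$
We claim that
$$|\rho|\le\sigma_0\,\|\ell_\lambda\|_{L^2(P_{\theta^\lambda})}.\tag{16}$$
Write $\omega p/Z=\otimes_j\tilde p_j$. We have $|\tilde p_j'|\le K\tilde p_j$, so each $\tilde p_j$ has finite Fisher information for location.

Suppose first that each $b_j$ is bounded and centered under $\tilde p_j$. Consider
$$\tau\mapsto\big(R+\tau\rho,\ (1+\tau a)F,\ \otimes_j(1+\tau b_j)\tilde p_j\big).$$
The joint law of $(U,Y)$ is differentiable in quadratic mean at $0$. By (IV), so is the law of $Y$, with score
$$E_{\theta^\lambda}\Big[a(U)+b(\varepsilon)-\rho\sum_jU_j\frac{\tilde p_j'}{\tilde p_j}(\varepsilon_j)\ \Big|\ Y\Big].$$
Multiply this score by the density of $Y$. The middle term gives $\mu*(b\,\omega p)/Z$. The other two terms have Fourier transform $W+\rho\,\partial_R\Psi$ times that of $\omega p/Z$. The latter is supported in $\overline B_{T-1}$, so these two terms give $\varpi*(\omega p)/Z$. The score is therefore $\ell_\lambda$, and (16) holds because $\theta^\lambda\in V_0$.

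In general $b_j\in L^2(\tilde p_j)$. Centering the $b_j$ subtracts from $\ell_\lambda$ its mean, which does not increase its norm. Replacing them by bounded centered approximations changes $\ell_\lambda$ arbitrarily little in $L^2$, since conditional expectation is a contraction. This proves (16).

**Step 4: the effect of the weight.** From $|\nabla\omega|\le K\omega/\lambda$ and (11),
$$|\omega(y-x)-\omega(y)|\le\frac K\lambda(1+|x|)^{4d+1}\omega(y),\qquad p(y-x)\le K(1+|x|)^{4d}\,\bar p(y).$$
The measure $\mu$ has bounded support, and $\int|\varpi(x)|(1+|x|)^{8d+1}dx\le K\|\xi\|$ because $J\ge9d+2$. Therefore $\mu*(\omega p)\ge(1-K/\lambda)\,\omega\bar p$, and
$$\big|\ell_\lambda\cdot\mu*(\omega p)-\ell\,\omega\bar p\big|\le\frac K\lambda\Big(\|\xi\|+E\big[|b(\bar\varepsilon)|\,\big|\,\bar Y=\cdot\,\big]\Big)\,\omega\bar p .$$
The density of $P_{\theta^\lambda}$ is $\mu*(\omega p)/Z$. Combining these bounds with (14), (15) and (16) gives
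$$|\rho|\le\frac{\sigma_0}{\sqrt{Z(1-K/\lambda)}}\Big(\|s\|+K\lambda^{2d}\|e\|+\frac K\lambda\big(\|s\|+\|\xi\|\big)\Big).$$
We have $\sigma_0/\sqrt Z\le\sqrt{\sigma_0\sigma_1}<\sigma_1$. So (5) holds after increasing $\lambda_0$. ∎

## 7 Classical results

**(I) Elliptic regularity** (see [6] for interior estimates). A distribution $w$ is real analytic wherever $(\Delta+R^2)w$ is. For $\nu<T$, uniformly in $R\le R_{\max}$,
$$\|w\|_{C^1(\overline B_\nu)}\le K\big(\|w\|_{L^2(B_T)}+\|(\Delta+R^2)w\|_{L^\infty(B_T)}\big).$$

**(II) Entire functions.** Let $\alpha\not\equiv0$ be entire, and a quotient of bounded holomorphic functions in each half-plane $\pm\operatorname{Re}z>0$. Krein's theorem [11, Theorems 6.17 and 6.18] states that $\alpha$ has exponential type
$$\max_\pm\ \limsup_{r\to\infty}r^{-1}\log|\alpha(\pm r)| .$$
An entire function of exponential type zero with polynomial growth on a line is a polynomial [1, Chapter 6].

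**(III) Spherical harmonics and Bessel functions** [14]. Put $j_l(r)=\Gamma(d/2)(2/r)^{d/2-1}J_{l+d/2-1}(r)$, where $J_{l+d/2-1}$ is the Bessel function. For a spherical harmonic $Z_l$ of degree $l$,
$$\int e^{it\cdot u}Z_l(u)\,d\varsigma(u)=i^lj_l(|t|)\,Z_l(t/|t|).$$
The alternating power series of $j_l$ gives
$$j_l(r)\ge\frac34\,\frac{\Gamma(d/2)\,(r/2)^l}{\Gamma(l+d/2)},\qquad0<r\le1 .$$
A solution of $(\Delta+R^2)W=0$ on a centered ball has an expansion $\sum_li^lj_l(R|t|)Z_l(t/|t|)$, which converges with all derivatives on compact subsets. The $Z_l$ are real if $W$ is Hermitian.

**(IV) Differentiable families** [13, Theorem 8.11 and Lemma 25.34]. Let $(P_\tau)$ be differentiable in quadratic mean at $0$ with score $\ell\ne0$, and let $R_\tau$ have derivative $\rho$ at $0$. For all estimators $T_n$ and all $\tau_0>0$,
$$\liminf_{n\to\infty}\ \sup_{|\tau|\le\tau_0}nE_\tau(T_n-R_\tau)^2\ge\rho^2/\|\ell\|^2 .$$
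Differentiability in quadratic mean passes to the law of any statistic, and the new score is the conditional expectation of the original one.
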